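\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\od}{\overline{d}}
\newcommand{\xr}{x_{ref}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Feasibility Limits of Prescribed Performance Control for Unknown Euler--Lagrange Systems with Coupled Inertia and Velocity-Bounded References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
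In this paper, we study how much torque and speed an unknown, fully actuated Euler--Lagrange system needs to keep its tracking error inside hard exponential funnels, when only a velocity bound on the reference is known. We give an approximation-free controller and prove funnel invariance, torque and velocity bounds, and finite-time return to the funnel under explicit feasibility conditions. The inertia matrix may be arbitrarily coupled, provided that it is uniformly positive definite and bounded together with its derivative. We then prove converse results for all causal controllers, including those that know the model, when every initial position error in the funnel must be served. If the specifications of the joints are proportional, or the inertia is diagonal, our conditions are exact for every constant-coefficient plant, apart from the case of equality. For state-dependent plants satisfying a uniform continuity condition, they then become exact in a limit of narrow funnels and slow references. The converse also shows that the feasibility theorem of Das and Jagtap fails under strong coupling.
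\end{abstract}

\section{Introduction}\label{sec:intro}

Robots that work near people or obstacles must follow their references within certified error bounds, using actuators of limited strength. Their dynamics are rarely known accurately. The reference is often produced online by an operator or a planner, so that little is known about it beyond a speed limit.

Sliding mode control \cite{SlotineSastry} handles bounded uncertainty, but its usual design needs a bound on the acceleration of the reference. Reachability-based tracking \cite{FaSTrack} treats a velocity-bounded reference as an opponent in a game. For a known double integrator and a constant error bound, this game has an analytic solution \cite{FastSlow}. For coupled systems, the method needs a model and a numerical computation in high dimension.

Prescribed performance control (PPC) \cite{PPC} and funnel control \cite{IRS} enforce time-varying error bounds without a model. Under saturation, sufficient feasibility conditions are available for linear multivariable systems \cite{Hopfe} and for single-input systems \cite{Hackl,LiberzonTrenn,Mishra}. Other designs relax the specification when the input saturates \cite{Berger,Gkesoulis,Ni}, and \cite{Ni} names feasibility conditions for coupled input channels as an open difficulty. Dong, Guo and Berger \cite{Dong} keep the bounds fixed for multivariable systems, with a Euclidean input limit and access to two derivatives of the reference. In their scalar example, the sufficient input level is about seven times the exact one.

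The closest work is that of Das and Jagtap \cite{DasJagtap}. They consider unknown Euler--Lagrange (EL) systems with hard joint-wise funnels, joint-wise torque limits and a velocity-bounded reference, and their torque condition is used again in \cite{DasLfD}. Their proof treats one joint at a time and omits the acceleration caused by the other torques. As we show in Section~\ref{sec:baseline}, under strong coupling their hypotheses can hold although no causal controller maintains the funnel. Even without coupling, their test reserves more than $3/2$ times the acceleration needed in steady state.

In this paper, we keep the two-stage structure of \cite{DasJagtap} and limit the rate of the virtual velocity. Let the funnel be $\rho(t)=(p-q)e^{-\mu t}+q$, let $\nu$ bound the reference velocity, and let $\od$ bound the disturbance. Our conditions on the velocity limit $\ov$ and the torque limit $\ot$ are
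\[
\ov\succ\nu+\mu(p-q),\qquad \ot\succ\sup\big(|M|\,a^*+|V+G|\big)+\od .
\]
Here $|M|$ is the entrywise absolute value of the inertia matrix, and $V+G$ collects the Coriolis and gravity terms. The acceleration $a^*$ is explicit, depends only on the specification, and equals $\nu^2/q$ for slowly decaying funnels. We prove the following.
\begin{itemize}
\item The conditions are sufficient under arbitrary coupling, for uniformly positive definite inertia that is bounded together with its derivative (Theorem~\ref{thm:main} and Corollary~\ref{cor:suff}). The controller is Lipschitz, acts joint by joint, and uses no derivative of the reference.
\item Suppose that every initial position error in the funnel must be served, and that the joint specifications are proportional or the inertia is diagonal. Then the non-strict conditions are necessary for each constant-coefficient plant, even if the controller knows the model. For state-dependent plants, they are necessary in a limit of narrow funnels and slow references (Theorem~\ref{thm:nec} and Corollary~\ref{cor:exact}).
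\item For decoupled double integrators, the set of admissible initial states and the bound on the funnel violation are optimal up to an arbitrarily small loss (Proposition~\ref{prop:max}).
\item If the hypotheses of \cite{DasJagtap} are repaired by diagonal dominance and their velocity funnel decays, then their feasibility conditions imply ours (Proposition~\ref{prop:contain}).
\end{itemize}

Several ingredients come from earlier work. Filtering a virtual input is the idea of command-filtered backstepping \cite{Farrell}, and acceleration-limited reference filters appear in \cite{Zanasi}. Our barrier functions extend the parabolic arcs of \cite{FastSlow} to shrinking funnels, and the scalar value $\nu^2/q$ for a constant bound belongs to that known game. The inner loop combines a boundary layer \cite{SlotineSastry} with an inertia-weighted energy \cite{SlotineLi}. The converse uses the standard device of two signals with a common past; see, for example, \cite{Seeber}.

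\section{Preliminaries and Problem Formulation}\label{sec:prob}

\subsection{Notations}
For vectors, $\preceq$ and $\prec$ denote inequalities that hold in every entry. Products, quotients, powers, maxima and suprema of vectors are entrywise, and so are scalar functions applied to vectors. A scalar added to a vector is added to each entry. For a vector or matrix, $|\cdot|$ is the entrywise absolute value, so $|M|a$ is an ordinary matrix--vector product. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_1$ for the $1$-norm, and $\mathbf 1$ for the vector of ones. Finally, $\sat(y)=\max\{-1,\min\{1,y\}\}$.

\subsection{System Definition}
We study the fully actuated EL system
\begin{equation}\label{eq:sys}
M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x(t)\in\R^n,
\end{equation}
and write $v=\dot x$ and $h(x,v)=V(x,v)+G(x)$. A torque limit $\ot\succ0$ and a velocity limit $\ov\succ0$ are given.

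\begin{assumption}\label{as:reg}
The matrix $M(x)$ is symmetric, positive definite and continuously differentiable on $\R^n$, and $h$ is locally Lipschitz.
\end{assumption}

\begin{assumption}\label{as:M}
There are an open set $X\subseteq\R^n$ and constants $m_1,m_2,L>0$ such that, for $x\in X$ and $|v|\preceq\ov$, the eigenvalues of $M(x)$ lie in $[m_1,m_2]$ and $\|\sum_j v_j\,\partial M(x)/\partial x_j\|\le L$.
\end{assumption}

\begin{assumption}\label{as:d}
The disturbance is measurable and $|d(t)|\preceq\od$ for all $t\ge0$.
\end{assumption}

Assumption~\ref{as:M} follows from Assumption~\ref{as:reg} if $X$ is bounded or if $M$ is periodic in each coordinate, as for revolute arms. It does not restrict the strength of the coupling.

\subsection{Problem Statement}
We use the same class of references as \cite{DasJagtap}.

\begin{assumption}\label{as:ref}
The reference $\xr$ is continuously differentiable, and $|\dot x_{ref}(t)|\preceq\nu$ for all $t\ge0$, where $\nu\succeq0$ is known.
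\end{assumption}

Disturbances and references satisfying Assumptions~\ref{as:d} and~\ref{as:ref} are called \emph{admissible}. The tracking error and its funnel are
\begin{equation}\label{eq:rho}
e_x(t)=x(t)-\xr(t),\qquad \rho(t)=(p-q)e^{-\mu t}+q,
\end{equation}
with $0\prec q\preceq p$ and $\mu\succ0$. The choice $q=p$ gives a constant funnel.

\begin{problem}\label{prob}
Find a controller such that, for every admissible reference and disturbance,
\[
|e_x(t)|\prec\rho(t),\qquad |v(t)|\preceq\ov,\qquad |\tau(t)|\preceq\ot\qquad\text{for all }t\ge0 .
\]
\end{problem}

Our controller will not use $M$ or $h$. For the converse, we allow far more. A \emph{causal controller} is any rule that, for a given initial state and disturbance, assigns a measurable input to each reference, so that references which coincide on $[0,t]$ receive inputs which coincide on $[0,t]$. It may use the exact model, the entire disturbance signal and the current reference velocity.

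\begin{definition}\label{def:solv}
Problem~\ref{prob} is \emph{solvable at $x_0$} if, for every $e_0$ with $|e_0|\prec p$, there are an initial velocity $v_0$ and a causal controller that solve it from $(x(0),v(0))=(x_0+e_0,v_0)$, for all admissible disturbances and all admissible references with $\xr(0)=x_0$.
\end{definition}

This is the type of guarantee stated in \cite[Theorem~3.2]{DasJagtap}, which allows every initial position error in the funnel together with a suitable initial velocity.

\section{Controller Design and Theoretical Analysis}\label{sec:con}

Stage~I generates a virtual velocity whose derivative stays in a box, and Stage~II makes the plant follow it. The design parameters are a vector $a\succ0$ and two scalars $\gamma,\delta>0$. The function $\Psi$ is specified in Section~\ref{sec:psi}.

\subsection{Stage I}
Define
\begin{equation}\label{eq:sigma}
c(t)=\nu+|\dot\rho(t)|+3\gamma,\qquad \sigma=v_r+c(t)\,\sat\big(e_x/\rho(t)\big),
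\end{equation}
where the virtual velocity $v_r$ is the solution of
\begin{equation}\label{eq:vr}
\dot v_r=-a\,\Psi(\sigma/\gamma),\qquad v_r(0)=v(0).
\end{equation}
Thus $v_r$ moves toward $-c\,\sat(e_x/\rho)$ at a rate of at most $a$.

\subsection{Stage II}
With the velocity error $e_v=v-v_r$, the torque is
\begin{equation}\label{eq:tau}
\tau=-\ot\,\Psi(e_v/\delta).
\end{equation}
Joint $i$ has one controller state and measures only $e_{x,i}$ and $v_i$.

\subsection{Bounded Transformation Function}\label{sec:psi}
The function $\Psi:\R\to[-1,1]$ is odd, nondecreasing and Lipschitz, with $\Psi(y)=1$ for $y\ge1$. One may take $\Psi=\sat$, or any odd saturation transformation of \cite{DasJagtap}.

\subsection{Feasibility Condition}\label{sec:feas}
For $s>0$, define the vectors
\begin{equation}\label{eq:alpha}
\alpha_0(s;\nu)=\frac{2}{s^2}\Big[\big(2\nu+\mu(p-q)\big)s-p-\rho(s)\Big],\qquad
\alpha_\infty(s;\nu)=\frac{2}{s^2}\big[2\nu s-2q\big].
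\end{equation}
To interpret them, let a joint move along the lower funnel boundary while the reference rises at full speed, and let the reference then reverse. To be below the upper boundary a time $s$ later, the joint needs the deceleration $\alpha_0$ if the reversal occurs at time zero, and $\alpha_\infty$ if it occurs in steady state. The \emph{critical velocity} and \emph{critical acceleration} are
\begin{equation}\label{eq:crit}
v^*=\nu+\mu(p-q),\qquad
a^*(\nu)=\sup_{k\in\{0,\infty\},\ s>0}\alpha_k(s;\nu)=\max\Big\{\frac{\nu^2}{q},\ \sup_{s>0}\alpha_0(s;\nu)\Big\}.
\end{equation}
We omit the argument $\nu$ when it is the bound in Assumption~\ref{as:ref}.

Since $\rho(s)\succeq p-\mu(p-q)s$, we have $\alpha_0(s)\preceq4(v^*s-p)/s^2\preceq(v^*)^2/p$. Hence $a^*$ is finite, and
\begin{equation}\label{eq:slow}
a_i^*=\nu_i^2/q_i\qquad\text{if }p_i=q_i\ \text{ or }\ \mu_i\big(q_i+\sqrt{p_iq_i}\big)\le\nu_i .
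\end{equation}
The supremum defining $a_i^*$ is taken over increasing affine functions of $\nu_i$. It is therefore finite and convex on $\R$, and so it is continuous in $\nu_i$.

\subsubsection{Stage I}
The velocity limit and the rate limit must satisfy
\begin{equation}\label{eq:F1}
\ov\succeq v^*+4\gamma,\qquad a\succeq a^*(\nu+3\gamma).
\end{equation}

\subsubsection{Stage II}
For some $\eta>0$, the torque limit must satisfy
\begin{equation}\label{eq:F2}
\ot\succeq|M(x)|\,a+|h(x,v)|+\od+\eta\qquad\text{for all }x\in X,\ |v|\preceq\ov,
\end{equation}
and the two scalar parameters must satisfy
\begin{equation}\label{eq:F3}
L\gamma\le\eta,\qquad 2\sqrt{m_2/m_1}\,\|\ot\|_1\,\delta<\eta\gamma .
\end{equation}
For any $\eta>0$, condition \eqref{eq:F3} holds once $\gamma$ and then $\delta$ are small. The constants $m_1,m_2,L$ thus affect only the tuning.

\subsection{Tracking Error Analysis}
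An initial error $e_0$ and an initial velocity $v_0$ enter the result through the vector
\begin{equation}\label{eq:beta}
\beta(e_0,v_0;\nu,a)=\max_{s\ge0}\Big\{|e_0+v_0s|+\nu s-\tfrac12as^2-\rho(s)\Big\}.
\end{equation}
It is the largest funnel violation that the reference can cause while each joint brakes with deceleration $a_i$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:ref} and conditions \eqref{eq:F1}--\eqref{eq:F3} hold, and let $|v(0)|\preceq\ov-\gamma$. Put $\beta=\beta(e_x(0),v(0);\nu+2\gamma,a)$, and suppose that $X$ contains $\{x:|x-\xr(t)|\preceq\rho(t)+\max\{\beta,0\}\}$ for every $t\ge0$. Then \eqref{eq:sys} with the controller \eqref{eq:sigma}--\eqref{eq:tau} has a unique solution on $[0,\infty)$, and the following hold.
\begin{itemize}
\item[(i)] Funnel invariance: if $\beta_i<0$, then $|e_{x,i}(t)|<\rho_i(t)$ for all $t\ge0$. In particular, $\beta_i<0$ whenever $|e_{x,i}(0)|<p_i$ and $|\sigma_i(0)|<\gamma$.
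\item[(ii)] Bounded signals: $|\tau(t)|\preceq\ot$, $|v(t)|\preceq\ov$ and $\|e_v(t)\|<\gamma$ for all $t\ge0$.
\item[(iii)] Recovery: if $\beta_i\ge0$, then $|e_{x,i}(t)|\le\rho_i(t)+\beta_i-\gamma t$ for $0\le t\le\beta_i/\gamma$, and $|e_{x,i}(t)|<\rho_i(t)$ for $t>\beta_i/\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
The closed loop is locally bounded, measurable in $t$, and locally Lipschitz in $(x,v,v_r)$, so it has a unique maximal solution. Taking $s=0$ in \eqref{eq:beta} shows that $x(0)\in X$, and $e_v(0)=0$ by construction. Let $[0,T)$, with $T>0$, be the largest interval on which the solution exists, $x\in X$ and $\|e_v\|<\gamma$. We work on this interval and show at the end that $T=\infty$.

If $|v_{r,i}|>c_i(0)$, then $\sigma_i$ has the sign of $v_{r,i}$, because $c_i$ is nonincreasing. In that case $|v_{r,i}|$ does not increase. Since $c(0)=v^*+3\gamma$, condition \eqref{eq:F1} gives
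\begin{equation}\label{eq:vbound}
|v_r|\preceq\max\{|v(0)|,c(0)\}\preceq\ov-\gamma,\qquad |v|\preceq\ov .
\end{equation}

\medskip\noindent\textbf{Stage I: The position error.}
Fix a joint and drop its index. Define
\[
b(t,y)=\max_{s\ge0}\Big\{(y+\nu+2\gamma)s-\tfrac12as^2-\rho(t+s)\Big\},\qquad
B(t)=e_x(t)+b(t,v_r(t)).
\]
Taking $s=0$ gives $e_x-\rho\le B$. As $\rho$ is convex, the maximized expression is strongly concave in $s$. Its maximizer $s_*$ is therefore unique and continuous in $(t,y)$. By the envelope theorem, $b$ is continuously differentiable, with $\partial_yb=s_*$ and $\partial_tb=-\dot\rho(t+s_*)$. It is convex in $y$, being a maximum of affine functions. The optimality condition gives
\begin{equation}\label{eq:opt}
y+\nu+2\gamma-as_*-\dot\rho(t+s_*)\le0,\qquad s_*>0\iff y>\gamma-c(t).
\end{equation}

We first bound $b$ at the two points $y=\gamma\pm c(t)$. With $\theta=e^{-\mu t}\in(0,1]$, we have $\rho(t+s)=\theta\rho(s)+(1-\theta)q$ and $|\dot\rho(t)|=\theta\mu(p-q)$. Hence, for $s>0$,
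\begin{align*}
&\big(2(\nu+3\gamma)+|\dot\rho(t)|\big)s-\rho(t)-\rho(t+s)\\
&\qquad=\tfrac12s^2\big[\theta\,\alpha_0(s;\nu+3\gamma)+(1-\theta)\,\alpha_\infty(s;\nu+3\gamma)\big]\le\tfrac12as^2,
\end{align*}
by \eqref{eq:F1}. The coefficient of $s$ in the first line equals $y+\nu+2\gamma$ at $y=\gamma+c(t)$. Together with \eqref{eq:opt}, this yields
\begin{equation}\label{eq:ends}
b(t,\gamma-c(t))=-\rho(t),\qquad b(t,\gamma+c(t))\le\rho(t).
\end{equation}

From now on, $s_*$ is evaluated at $(t,v_r(t))$. We claim that
\begin{equation}\label{eq:claim}
B(t)\ge0\ \text{ and }\ s_*>0\quad\Longrightarrow\quad\sigma(t)\ge\gamma .
\end{equation}
Write $v_r=\gamma+\zeta c$, so that $\sigma=\gamma+c\,(\zeta+\sat(e_x/\rho))$. By \eqref{eq:opt}, $s_*>0$ means $\zeta>-1$.

\textbf{Case I: $\zeta\ge1$.} Then $\zeta+\sat(e_x/\rho)\ge0$, so $\sigma\ge\gamma$.

\textbf{Case II: $|\zeta|<1$.} Convexity and \eqref{eq:ends} give $b(t,v_r)\le\zeta\rho$. Thus $B\ge0$ implies $e_x/\rho\ge-\zeta$. It follows that $\sat(e_x/\rho)\ge-\zeta$, and again $\sigma\ge\gamma$.

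This proves \eqref{eq:claim}. Consequently, whenever $B\ge0$, either $s_*=0$ or $\dot v_r=-a$, and in both cases $s_*\dot v_r=-as_*$. Moreover, $\dot e_x=v_r+e_v-\dot x_{ref}\le v_r+\nu+\gamma$. Using \eqref{eq:opt}, we obtain
\[
\dot B=\dot e_x+s_*\dot v_r-\dot\rho(t+s_*)\le-\gamma\qquad\text{whenever }B\ge0 .
\]
The continuously differentiable function $B$ therefore cannot reach zero from below. If $B(t)\ge0$, then $B\ge0$ on $[0,t]$, and so $B(t)\le B(0)-\gamma t$.

Because $\Psi$ and $\sat$ are odd, the same argument applies to $\widetilde B(t)=-e_x(t)+b(t,-v_r(t))$. Since $\max\{B(0),\widetilde B(0)\}=\beta$, we conclude that, at every $t\in[0,T)$,
\begin{equation}\label{eq:alt}
|e_x(t)|<\rho(t)\qquad\text{or}\qquad 0\le|e_x(t)|-\rho(t)\le\beta-\gamma t .
\end{equation}
Finally, if $B(0)\ge0$, then either $s_*=0$ and $e_x(0)\ge p$, or $\sigma(0)\ge\gamma$ by \eqref{eq:claim}. The symmetric statement holds for $\widetilde B$. This proves the second sentence of (i).

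\medskip\noindent\textbf{Stage II: The velocity error.}
We return to vector notation. By \eqref{eq:sys},
\[
M\dot e_v=\tau+w,\qquad w=d-h-M\dot v_r .
\]
Since $|\dot v_r|\preceq a$, \eqref{eq:vbound} and \eqref{eq:F2} give $|w|\preceq\ot-\eta$. If $|e_{v,i}|\ge\delta$, then $e_{v,i}\tau_i=-\ot_i|e_{v,i}|$, and otherwise $e_{v,i}\tau_i\le0$. In both cases $e_{v,i}\tau_i\le\ot_i(\delta-|e_{v,i}|)$. Hence $E=\frac12e_v^\top M(x)e_v$ satisfies, almost everywhere,
\[
\dot E=e_v^\top(\tau+w)+\tfrac12e_v^\top\dot Me_v
\le\delta\|\ot\|_1-\eta\|e_v\|_1+\tfrac12L\gamma\|e_v\|
\le\delta\|\ot\|_1-\tfrac12\eta\|e_v\| .
\]
Let $R=2\delta\|\ot\|_1/\eta$. If $E>\frac12m_2R^2$, then $\|e_v\|>R$ and $\dot E<0$. As $E$ is locally absolutely continuous and $E(0)=0$, we have $E\le\frac12m_2R^2$ on $[0,T)$. By \eqref{eq:F3},
\begin{equation}\label{eq:evbound}
\|e_v\|\le\sqrt{m_2/m_1}\,R<\gamma .
\end{equation}

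Suppose that $T<\infty$. By \eqref{eq:vbound}, the state is bounded on $[0,T)$, so the solution extends beyond $T$. By \eqref{eq:alt}, \eqref{eq:evbound} and continuity, $x(T)$ lies in the open set $X$ and $\|e_v(T)\|<\gamma$. This contradicts the maximality of $T$. Thus $T=\infty$. Now \eqref{eq:alt} gives (i) and (iii), while \eqref{eq:tau}, \eqref{eq:vbound} and \eqref{eq:evbound} give (ii).
\end{proof}

\begin{corollary}\label{cor:suff}
Let Assumptions~\ref{as:reg} and~\ref{as:M} hold with $X=\R^n$, and suppose that
\begin{equation}\label{eq:thr}
\ov\succ v^*,\qquad
\ot\succ\tau^*:=\sup_{x\in\R^n,\ |v|\preceq\ov}\big(|M(x)|\,a^*+|h(x,v)|\big)+\od .
\end{equation}
Then Problem~\ref{prob} is solvable at every $x_0$ by the controller \eqref{eq:sigma}--\eqref{eq:tau}, with one choice of $a,\gamma,\delta$.
\end{corollary}

\begin{proof}
Take $\eta=\frac12\min_i(\ot_i-\tau_i^*)$ and $a=a^*(\nu+3\gamma)$. Since $a^*$ is continuous and $M$ is bounded, \eqref{eq:F1}--\eqref{eq:F3} hold when $\gamma$ and then $\delta$ are small. For $|e_0|\prec p$, take $v_0=-c(0)e_0/p$. Then $\sigma(0)=0$ and $|v_0|\preceq\ov-\gamma$, so Theorem~\ref{thm:main}(i)--(ii) applies.
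\end{proof}

\begin{remark}
By (ii), the error between $v$ and our virtual velocity respects every velocity funnel of width at least $\gamma$. In contrast to \cite{DasJagtap}, neither the initial width nor the decay rate of that funnel appears in \eqref{eq:thr}.
\end{remark}

\subsection{Necessity of the Feasibility Condition}\label{sec:nec}
The following lemma makes the reversal described after \eqref{eq:alpha} precise, along an arbitrary direction $\ell$. It does not involve the plant.

\begin{lemma}\label{lem:rev}
Let $\ell\in\R^n$, $k\in\{0,\infty\}$, $s>0$ and $A<|\ell|^\top\alpha_k(s)$. There are $e_0$ with $|e_0|\prec p$ and $T<\infty$, depending only on these data and on $p,q,\mu,\nu$, with the following property. No causal rule assigns to every admissible reference with $\xr(0)=x_0$ a trajectory $x$ on $[0,T]$, with absolutely continuous velocity and $x(0)=x_0+e_0$, such that
\[
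|e_x|\preceq\rho\ \text{ on }[0,T],\qquad \ell^\top\ddot x\ge-A\ \text{ almost everywhere on }[0,T].
\]
If $k=\infty$, the same holds for every $e_0$.
\end{lemma}

\begin{proof}
Choose a diagonal matrix $S$ with diagonal entries $\pm1$ such that $S\ell=|\ell|$. Put $N=|\ell|^\top\nu$ and $P(t)=|\ell|^\top\rho(t)$. For $\theta\in(0,1)$, to be fixed below, define
\[
[t_1,t_2]=\begin{cases}[0,\theta],&k=0,\\ [1/\theta,2/\theta],&k=\infty,\end{cases}
\qquad
\omega=\begin{cases}\dfrac{P(0)-P(\theta)}{\theta}-\theta P(0),&k=0,\\[2mm] -2\theta P(0),&k=\infty.\end{cases}
\]
Let $e_0=-(1-\theta^2)Sp$ and $T=t_2+s$, and suppose that such a rule exists. For every reference, $z=\ell^\top e_x$ then satisfies $|z|\le P$.

First apply the ramp $\xr(t)=x_0+tS\nu$. For $k=0$, we have $z(0)=-(1-\theta^2)P(0)$ and $z(\theta)\ge-P(\theta)$. For $k=\infty$, we have $z(t_2)-z(t_1)\ge-2P(0)$, whatever $e_0$ is. In both cases, the mean value theorem gives $t_0\in(t_1,t_2)$ with $\dot z(t_0)\ge\omega$, that is,
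\[
\ell^\top\dot x(t_0)\ge N+\omega .
\]

Next apply $\xr(t)=x_0+\phi(t)S\nu$, where $\phi(t)=t$ for $t\le t_0$ and
\[
\dot\phi(t)=\max\{1-2(t-t_0)/\theta,\,-1\}\qquad\text{for }t\ge t_0 .
\]
This reference is admissible, and $\phi(t_0+s)-\phi(t_0)\le\theta-s$. By causality, the position and velocity at $t_0$ are the same as for the ramp. Integrating $\ell^\top\ddot x\ge-A$ twice gives
\[
P(t_0+s)\ge z(t_0+s)\ge-P(t_0)+(N+\omega)s-\tfrac12As^2+N(s-\theta).
\]
Since $P$ is nonincreasing, it follows that
\[
\tfrac12As^2\ge(2N+\omega)s-P(t_1)-P(t_1+s)-N\theta .
\]
The right side does not depend on the rule, and it tends to $\frac12s^2|\ell|^\top\alpha_k(s)$ as $\theta\downarrow0$. A small enough $\theta$ gives a contradiction.
\end{proof}

For a constant matrix $M_0$ and a constant vector $h_0$, define
\begin{equation}\label{eq:lower}
\tau_*(M_0,h_0)=\sup_{k\in\{0,\infty\},\ s>0}\big(|M_0|\,\alpha_k(s)\big)+|h_0|+\od .
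\end{equation}
For a constant-coefficient plant, this differs from $\tau^*$ only in the order of the supremum and the multiplication by $|M_0|$.

For $\lambda>0$, the \emph{$\lambda$-scaled problem} is Problem~\ref{prob} with the same plant, $\ot$ and $\od$, and with
\[
(p,q,\mu,\nu,\ov)\quad\text{replaced by}\quad(\lambda^2p,\ \lambda^2q,\ \mu/\lambda,\ \lambda\nu,\ \lambda\ov).
\]
Small $\lambda$ means narrow funnels and slow references. The scaling replaces $\alpha_k(s)$ by $\alpha_k(s/\lambda)$, so it preserves $a^*$, and it multiplies $v^*$ by $\lambda$.

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{as:reg} hold and let $x_0\in\R^n$.
\begin{itemize}
\item[(i)] If Problem~\ref{prob} is solvable at $x_0$, then $\ov\succeq v^*$.
\item[(ii)] If $M$ and $h$ are constant and Problem~\ref{prob} is solvable at $x_0$, even with the velocity limit removed, then $\ot\succeq\tau_*(M,h)$.
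\item[(iii)] If $\ot\succeq\tau_*(M(x_0),h(x_0,0))$ fails, then the $\lambda$-scaled problem is unsolvable at $x_0$ for all sufficiently small $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $e_0=-(1-\theta^2)p$ with $\theta\in(0,1)$, and $\xr(t)=x_0+\nu t$. Then
\[
\theta\,\ov\succeq x(\theta)-x(0)\succeq\nu\theta-\rho(\theta)+(1-\theta^2)p .
\]
Divide by $\theta$ and let $\theta\downarrow0$.

For (ii) and (iii), put $M_0=M(x_0)$ and $h_0=h(x_0,0)$, and suppose that $\ot\succeq\tau_*(M_0,h_0)$ fails. Then there are $i,k,s$ and $\epsilon>0$ with
\[
A:=\ot_i-\od_i-|h_{0,i}|+\epsilon<\big(|M_0|\,\alpha_k(s)\big)_i .
\]
Choose $\varsigma\in\{-1,1\}$ with $\varsigma h_{0,i}=-|h_{0,i}|$. Let $\ell^\top$ be $\varsigma$ times the $i$th row of $M_0$, and fix the disturbance $d\equiv\varsigma\od$. Every $\tau$ with $|\tau|\preceq\ot$ satisfies
\begin{equation}\label{eq:row}
\varsigma(\tau+d-h_0)_i\ge-A+\epsilon .
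\end{equation}
Let $e_0$ and $T$ be given by Lemma~\ref{lem:rev}.

(ii) The left side of \eqref{eq:row} equals $\ell^\top\ddot x$. A controller that serves $e_0$ would therefore contradict the lemma.

(iii) Suppose that the $\lambda$-scaled problem is solvable at $x_0$, and take the initial velocity and the controller for the error $\lambda^2e_0$. Given an admissible reference $r$ of the original problem with $r(0)=x_0$, apply this controller to the reference $x_0+\lambda^2(r(t/\lambda)-x_0)$. Let $x$ be the resulting trajectory, and set
\[
\tilde x(t)=x_0+\lambda^{-2}\big(x(\lambda t)-x_0\big).
\]
The rule $r\mapsto\tilde x$ is causal, $\tilde x(0)=x_0+e_0$, $|\tilde x-r|\prec\rho$, and $\ddot{\tilde x}(t)=\ddot x(\lambda t)$. On $[0,\lambda T]$, we have $|x-x_0|\preceq\lambda^2(p+\nu T)$ and $|v|\preceq\lambda\ov$. Since $\tau$ and $d$ are bounded, continuity shows that
\[
M_0\ddot x=M_0M(x)^{-1}\big(\tau+d-h(x,v)\big)
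\]
differs from $\tau+d-h_0$ by at most $\epsilon$ in each entry, for all $\lambda$ below a bound that does not depend on the controller or the reference. By \eqref{eq:row}, $\ell^\top\ddot{\tilde x}\ge-A$ almost everywhere on $[0,T]$, which contradicts the lemma.
\end{proof}

We call the specification \emph{proportional} if all $\mu_i$ are equal and $q$ and $\nu$ are scalar multiples of $p$. This includes the common case of one funnel and one reference speed bound for all joints.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:reg} and~\ref{as:M} hold with $X=\R^n$, and let $\ov\succ v^*$. Suppose that the specification is proportional or that $M$ is diagonal.
\begin{itemize}
\item[(i)] If $M$ and $h$ are constant, then Problem~\ref{prob} is solvable at any given $x_0$ if $\ot\succ|M|a^*+|h|+\od$, and only if $\ot\succeq|M|a^*+|h|+\od$.
\item[(ii)] If $\ot\succeq\tau^*$ fails, then the problem is unsolvable for the plant obtained by freezing $M$ and $h$ at some state $(x,v)$ with $|v|\preceq\ov$.
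\item[(iii)] Suppose that $h(x,v)\to h(x,0)$ as $v\to0$, uniformly in $x$, and put
\[
\tau^0=\sup_x\big(|M(x)|\,a^*+|h(x,0)|\big)+\od .
\]
If $\ot\succ\tau^0$, then for all small $\lambda$ the $\lambda$-scaled problem is solvable at every $x_0$. If $\ot\succeq\tau^0$ fails, then there is an $x_0$ at which it is unsolvable for all small $\lambda$.
\end{itemize}
In each sufficiency statement, the controller \eqref{eq:sigma}--\eqref{eq:tau} solves the problem.
\end{corollary}

\begin{proof}
For a proportional specification, each $\alpha_k(s)$ is a scalar multiple of $p$. For diagonal $M_0$, each entry of $|M_0|\alpha_k(s)$ involves one joint only. In either case, the supremum in \eqref{eq:lower} commutes with $|M_0|$, so $\tau_*(M_0,h_0)=|M_0|a^*+|h_0|+\od$. The necessity statements now follow from Theorem~\ref{thm:nec}, and the sufficiency statements from Corollary~\ref{cor:suff}. For (iii), we use that the value of $\tau^*$ for the $\lambda$-scaled problem tends to $\tau^0$.
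\end{proof}

In the situations of (i) and (iii), knowledge of the model and the disturbance does not lower the torque threshold. By (ii), under the hypotheses of the corollary, a test that checks the values of $M$ and $h$ state by state cannot certify a torque limit below $\tau^*$. We next turn to the initial states.

\begin{proposition}\label{prop:max}
Let $M$ be constant and diagonal, let $h=0$, and suppose that $a^\circ=M^{-1}(\ot-\od)\succ0$. For every initial error $e_0$, initial velocity $v_0$ and joint $i$, there are an admissible reference, an admissible disturbance and a time $s\ge0$ such that every input with $|\tau|\preceq\ot$ gives
\[
|e_{x,i}(s)|-\rho_i(s)\ge\beta_i(e_0,v_0;\nu,a^\circ).
\]
If $a^\circ\succ a^*$, $\ov\succ v^*$ and $|v_0|\prec\ov$, then the parameters in Theorem~\ref{thm:main} can be chosen so that $\beta$ is arbitrarily close to $\beta(e_0,v_0;\nu,a^\circ)$.
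\end{proposition}

\begin{proof}
Let $s$ attain the maximum defining $\beta_i(e_0,v_0;\nu,a^\circ)$, and choose $\varsigma\in\{-1,1\}$ with $\varsigma(e_{0,i}+v_{0,i}s)\ge0$. Take $d\equiv\varsigma\od$ and $\dot x_{ref}\equiv-\varsigma\nu$. Then $\varsigma\ddot x_i\ge-a_i^\circ$, and hence
\begin{equation}\label{eq:ramp}
\varsigma e_{x,i}(s)\ge|e_{0,i}+v_{0,i}s|+\nu_is-\tfrac12a_i^\circ s^2 .
\end{equation}
For the second statement, take $a^*\prec a\prec a^\circ$ with $a$ close to $a^\circ$. Choose $\eta$, $\gamma$ and $\delta$ small, in this order, and use the continuity of \eqref{eq:beta} in $(\nu,a)$.
\end{proof}

\begin{remark}\label{rem:gap}
For coupled inertia and a non-proportional specification, our two bounds need not agree, but the gap can be estimated. Let $M$ and $h$ be constant, $\nu\succ0$ and $a^*=\nu^2/q$. Let $\kappa$ be the ratio of the largest to the smallest of the numbers $\nu_j/q_j$. The Kantorovich inequality states that the product of the weighted means of these numbers and of their reciprocals is at most $(1+\kappa)^2/(4\kappa)$. With weights proportional to $|M_{ij}|\nu_j$ in row $i$, it gives
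\[
|M|\,a^*\preceq\frac{(1+\kappa)^2}{4\kappa}\,\frac{(|M|\nu)^2}{|M|q}
=\frac{(1+\kappa)^2}{4\kappa}\,\sup_{s>0}|M|\,\alpha_\infty(s).
\]
For $\kappa\le2$, the sufficient inertial torque exceeds the necessary one by at most $12.5\%$.
\end{remark}

\section{Case Study and Comparison}\label{sec:cases}
We evaluate the conditions on a two-link arm and then compare them with those of \cite{DasJagtap}. All results in this section are analytical.

\subsection{Two-link SCARA manipulator}
Take the arm of \cite[Section~4.1]{DasJagtap}, mounted horizontally and with $ml^2=1$ in SI units:
\[
M=\begin{bmatrix}\frac53+\cos x_2&\frac13+\frac12\cos x_2\\[1mm] \frac13+\frac12\cos x_2&\frac13\end{bmatrix},\qquad
h=\sin x_2\begin{bmatrix}-\frac12v_2^2-v_1v_2\\[1mm] \frac12v_1^2\end{bmatrix}.
\]
The first entry of $M^{-1}\mathbf 1$ is $-\cos x_2/(2\det M)$. With equal torque limits, Assumption~3 of \cite{DasJagtap}, which is \eqref{eq:B1} below, therefore fails whenever $|x_2|\le\pi/2$. Our Assumption~\ref{as:M} holds on $\R^2$ with $m_2=3$ and $m_1=7/108$, because $\operatorname{tr}M\le3$ and $\det M\ge7/36$.

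For both joints, we use the values $p=0.2$, $q=0.02$, $\mu=0.1$, $\od=2$ and $\ot=10$ from \cite{DasJagtap}, and we choose $\nu=0.2$ and $\ov=0.25$. Then $v^*=0.218$, $a^*=2$ by \eqref{eq:slow}, and we may take $L=0.31$. Since $\sup_x|M|\mathbf 1=(7/2,\,7/6)^\top$ and $|h|\preceq(3/32,\,1/32)^\top$,
\[
\tau^0=(9,\ 13/3)^\top\preceq\tau^*\preceq(9.10,\ 4.37)^\top .
\]
The task is thus feasible in the whole configuration space. Conditions \eqref{eq:F1}--\eqref{eq:F3} hold with $a=2.13\cdot\mathbf 1$, $\gamma=0.002$, $\eta=0.4$ and $\delta=2\cdot10^{-6}$. This small $\delta$ shows the cost of operating near the threshold: the certified torque law is close to a relay.

\subsection{Comparison with the Baseline Theorem}\label{sec:baseline}
Theorem~3.2 of \cite{DasJagtap} uses the static virtual velocity $\hat v_r=-\ov\,\Psi(e_x/\rho)$, with continuously differentiable $\Psi$, and a funnel $\rho_v(t)=(p_v-q_v)e^{-\mu_vt}+q_v$ for $v-\hat v_r$, where $0\prec q_v\prec p_v$. It asserts invariance of both funnels from every initial state inside them, provided that, for some $\underline m>0$,
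\begin{gather}
\underline m\,\ot\preceq M^{-1}\ot,\label{eq:B1}\\
\ov\succeq v^*+p_v,\qquad \underline m\,\ot\succeq f_h+f_d+A_0,\qquad A_0:=\overline a_r+\mu_v(p_v-q_v).\label{eq:B2}
\end{gather}
Here $f_h$ bounds $|M^{-1}h|$, $f_d$ bounds $|M^{-1}d|$ for all $|d|\preceq\od$, and $\overline a_r$ bounds $|\dot{\hat v}_r|$. We read the last bound as valid for all admissible references and all states inside the two funnels. One valid choice, independent of the plant, is $\overline a_r=\ov\,\sup|\Psi'|\,(\ov+p_v+v^*)/q$.

\medskip\noindent\textbf{A counterexample.}
Let $n=2$, $h=0$ and $\od=0$. Give both joints the same data, with $\nu\succ0$, $\ov=v^*+p_v$ and the above $\overline a_r$. Take
\[
M^{-1}=\begin{bmatrix}1&r\\ r&1\end{bmatrix},\quad 0<r<1,\qquad \ot=A_0,\qquad \underline m=1,\qquad f_h=f_d=0 .
\]
Then \eqref{eq:B1} and \eqref{eq:B2} hold for every $r$. However, $|M|\mathbf 1=\mathbf 1/(1-r)$, so Theorem~\ref{thm:nec}(ii) requires $A_0\succeq\nu^2/((1-r)q)$. This fails for $r$ close to $1$. The asserted invariance is then false, both for the controller of \cite{DasJagtap} and for every other causal controller.

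\medskip\noindent\textbf{The repaired conditions.}
The proof in \cite{DasJagtap} uses $(M^{-1}\tau)_i\le-\underline m\,\ot_i$ when $\tau_i=-\ot_i$. This holds for all values of the other torques exactly when
\begin{equation}\label{eq:dd}
(M^{-1})_{ii}\,\ot_i-\sum_{j\ne i}|(M^{-1})_{ij}|\,\ot_j\ge\underline m\,\ot_i\qquad\text{for all }i .
\end{equation}

\begin{proposition}\label{prop:contain}
Let Assumptions~\ref{as:reg} and~\ref{as:M} hold with $X=\R^n$. Let $\mu_v\succ0$, and let \eqref{eq:B2} and \eqref{eq:dd} hold for all $x$ and all $|v|\preceq\ov$. Then \eqref{eq:thr} holds. Moreover, for each initial state inside the two funnels of \cite{DasJagtap} with $|v(0)|\prec\ov$, there are parameters for which Theorem~\ref{thm:main} applies with $\beta\prec0$.
\end{proposition}

\begin{proof}
Let $|u|\preceq\underline m\,\ot$ and $y=Mu$, and let $i$ maximize $|y_i|/\ot_i$. By \eqref{eq:dd},
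\[
\underline m\,\ot_i\ge|(M^{-1}y)_i|\ge(|y_i|/\ot_i)\,\underline m\,\ot_i ,
\]
so $|y|\preceq\ot$. Choosing the signs of $u$ row by row gives $|M|\,\underline m\,\ot\preceq\ot$. Since $|h|\preceq|M|f_h$ and $\od\preceq|M|f_d$, condition \eqref{eq:B2} yields
\begin{equation}\label{eq:res}
|M|A_0+|h|+\od\preceq\ot .
\end{equation}

For a constant vector $\xi$ with $|\xi|\prec\mathbf 1$, consider the causal rule $\dot x=\hat v_r+\xi\rho_v(t)$. At a point with $e_{x,i}=\rho_i$, we have $\dot e_{x,i}<-\ov_i+p_{v,i}+\nu_i\le\dot\rho_i$, and the lower boundary is symmetric. The rule thus preserves $|e_x|\prec\rho$, and it satisfies
\[
|\ddot x|\preceq A_\xi':=\overline a_r+|\xi|\,\mu_v(p_v-q_v)\prec A_0 .
\]
Lemma~\ref{lem:rev}, with $\xi=0$ and $\ell$ a coordinate vector, shows that $\overline a_r\succeq a^*$.

Now choose $\xi$ to match the given initial velocity, and take $A_\xi'\prec a\prec A_0$. The ramp estimate \eqref{eq:ramp} holds for this rule with $a$ in place of $a^\circ$. Since the rule maintains the funnel, $\beta(e_x(0),v(0);\nu,a)\prec0$. As $M_{ii}\ge m_1$, inequality \eqref{eq:res} gives \eqref{eq:F2} with $\eta=m_1\min_i(A_0-a)_i$. Together with $a\succ a^*$ and $\ov\succeq v^*+p_v$, this proves \eqref{eq:thr}. By continuity, the remaining hypotheses of Theorem~\ref{thm:main} hold, with $\beta\prec0$, when $\gamma$ and then $\delta$ are small.
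\end{proof}

\begin{remark}
The improvement is strict even for one joint. At $v=\hat v_r$ and $e_x=\varepsilon\rho$, the largest value of $|\dot{\hat v}_r|$ over the reference velocities tends to $\ov\,\Psi'(\varepsilon)(\ov|\Psi(\varepsilon)|+\nu)/q$ as $t\to\infty$. Averaging over $\varepsilon\in(-1,1)$ shows that, for every choice of $\Psi$,
\[
\overline a_r\ge\frac{\ov(\ov+2\nu)}{2q}>\frac32\,\frac{\nu^2}{q}.
\]
This requirement grows quadratically with the velocity limit, whereas $a^*$ does not depend on it.
\end{remark}

\section{Conclusion}
We gave an approximation-free controller that keeps unknown EL systems inside hard funnels under torque and velocity limits, with standard bounds on the inertia and no restriction on its coupling. For proportional specifications or diagonal inertia, its thresholds cannot be lowered by any causal controller that serves the whole funnel. This holds for each constant-coefficient plant, and for state-dependent plants in the scaling limit of Corollary~\ref{cor:exact}(iii). We have not settled the case of equality, the gap in Remark~\ref{rem:gap}, or the exact threshold of a given state-dependent plant at a fixed scale. The analysis also assumes continuous, noise-free measurements, and the additional torque needed under sampling and noise remains to be quantified.

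\end{document}
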